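# Personalized Federated Learning with Active Constraints: What Remains of the Alternative between FedAvg and Local Training?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zheng, Long and Su showed that, for smooth and strongly convex losses on a compact convex domain, either FedAvg or pure local training is minimax rate optimal. Their argument uses that each client's risk has zero gradient at its optimum. We show that once the constraint may be active, this alternative fails by a polynomial factor on every domain, and we find the rates that replace it. Consider $m$ clients with $n$ samples each and heterogeneity $R\le n^{-1/2}$. On a ball or any fixed polytope, the minimax average excess risk is of order $1/(mn)+R^{4/3}n^{-1/3}$, and the minimax individualized excess risk is of order $(\log m)/(mn)+R^2$. No domain of comparable diameter is easier. On the hardest domains the two rates are $1/(mn)+R/\sqrt n$ and $1/(n\sqrt m)+R^{1/2}n^{-3/4}$. In particular, the term $R/\sqrt n$ in their bound for FedProx cannot be removed in this setting. We also determine the average risk on every fixed domain up to one logarithm. All lower bounds use the squared loss and bounded data.

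**Keywords:** Federated Learning, Personalization, Active Constraints, Minimax Rates, Lower Bounds

## 1 Introduction

In personalized federated learning, $m$ clients each hold $n$ samples and each wants a model that is accurate on its own distribution. FedAvg (McMahan et al., 2017) fits one model to all $N=mn$ samples. Pure local training fits each client separately. Chen et al. (2023) proved that when the optimal models lie within distance $R$ of their mean, the minimax excess risk is of order
$$\frac1N+R^2\wedge\frac1n, \tag{1}$$
and that one of these two baselines attains it. For FedProx, which interpolates between the two, they obtained a weaker bound with $R/\sqrt n$ in place of $R^2$. They conjectured that the difference comes from their proof.

Their models range over a compact convex set $\mathcal W$. Their analysis of FedAvg also uses that every optimal model is a *stationary point* of its client's risk. This holds in the interior of $\mathcal W$. It fails when a norm bound, a sign constraint or a budget is binding. For a single client this is harmless, since the rate $1/n$ holds either way (Shalev-Shwartz et al., 2009). It is therefore natural to ask whether (1) extends to constrained optima.

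It does not, and the reason is visible on the interval $[0,1]$. A client whose optimum is held at $0$ by the constraint pays linearly for an error, whereas an interior client pays quadratically. A few clients of the first kind can hide among many of the second, and any algorithm must then make one of the two groups pay.

### 1.1 Main Contributions

Put $\delta=1\wedge nR^2$. The table gives the minimax rates in units of the local rate $1/n$. As in Chen et al. (2023), $R$ bounds the root-mean-square heterogeneity for the average risk, and the maximal heterogeneity for the individualized risk.

| Setting | Average risk | Individualized risk |
|---|---|---|
| Stationary optima (Chen et al., 2023) | $1/m+\delta$ | $1/m+\delta$ |
| Ball, any fixed polytope, smooth convex constraint | $1/m+\delta^{2/3}$ | $(\log m)/m+\delta$ |
| Hardest domain | $1/m+\delta^{1/2}$ | $m^{-1/2}+\delta^{1/4}$ |

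1. The second row is a lower bound on every domain (Theorem 6). We attain it on the domains listed, with no logarithmic loss, by using estimated Lagrange multipliers (Theorem 8).
2. The third row is the exact worst case over domains (Theorem 7). With active constraints, the average-risk bound of Chen et al. for FedProx is thus the best domain-free guarantee for any algorithm. No algorithm satisfies their individualized bound on all domains.
3. On every domain, both baselines can lose a polynomial factor at the same time. On the domains of the second row, so can optimally tuned FedProx and FedAvg with fine tuning (Theorem 5 and Section 3.4).
4. On an arbitrary fixed domain, a deterministic geometric modulus gives the minimax average risk up to a factor $\log N$ (Theorem 10).

### 1.2 Related Work

Yu et al. (2025) proved the FedProx conjecture on $\mathbb R^d$, where optima are stationary. Our results show that their theorem does not extend to constrained optima. Duan and Wang (2023) obtained the analogue of (1) for parameter error, adaptively and with outlier tasks, and Tian et al. (2026) sharpened the dependence on contamination. Even et al. (2022) proved lower bounds in which heterogeneity is a distance between distributions. Rates of the form $R/\sqrt n$ are familiar for Lipschitz convex losses (Wang et al., 2018; Denevi et al., 2019). The $\delta^{1/2}$ lower bound below is essentially the classical one for a set of width $R$ (Agarwal et al., 2012). To our knowledge, the other three rates in the last two rows and the characterization for fixed domains are new.

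Duchi and Ruan (2021) and Khamaru (2024) studied active constraints in a single stochastic program. Gupta and Kallus (2022) pooled data across many constrained programs by shrinkage. Ebrahimi et al. (2026) studied the optimization side of constrained personalization.

We borrow several ideas. Comparing a multiplier with a slack is the primal-dual active set rule (Hintermüller et al., 2002). Treating a constraint as binding when its slack is below a $\sqrt{\log}$ threshold resembles moment selection (Andrews and Soares, 2010). Training one model per cluster appears in Mansour et al. (2020). Our $\log m$ lower bound is in the spirit of Brown and Low (1996), and the $\delta^{1/4}$ construction uses soft covering (Wyner, 1975).

### 1.3 Paper Organization

Section 2 fixes the model. Section 3 states the results and explains the ideas behind them. Section 4 lists open problems. The appendices contain the proofs.

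## 2 Problem Setup

*Notation.* Throughout, $m\ge2$, $n\ge3$, $N=mn$ and $\delta=1\wedge nR^2$. A *domain* is a compact convex subset $\mathcal W$ of the Euclidean unit ball of $\mathbb R^d$, and $\Pi$ is the projection onto it. Several statements ask for diameter at least $1$, which any domain with more than one point has after translation and rescaling. Implicit constants in lower bounds are absolute unless shown as subscripts. In upper bounds they depend on $(\mu,\beta,G)$ below and, for regular domains, on $(k,H)$.

*Evaluation metrics.* Client $i$ has $n$ i.i.d. samples from $\mathcal D_i$, independent across clients. Its empirical risk is $L_i$ and its risk is $F_i=\mathbb E_{z\sim\mathcal D_i}\ell(\cdot,z)$. Write
$$w_i=\arg\min_{\mathcal W}F_i,\qquad g_i=\nabla F_i(w_i),\qquad \bar w=\frac1m\sum_iw_i,\qquad \mathcal E_i(v)=F_i(v)-F_i(w_i).$$
An algorithm outputs models $\hat v_1,\dots,\hat v_m\in\mathcal W$. Its individualized excess risks are $\mathrm{IER}_i=\mathcal E_i(\hat v_i)$, and their mean is the average excess risk $\mathrm{AER}$.

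*Regularity conditions.* Fix constants $0<\mu\le1\le\beta$ and $G\ge4$.

**Assumption A.** On $\mathcal W$, each $\ell(\cdot,z)$ is $\mu$-strongly convex and $\beta$-smooth, with gradient norm at most $G$.

It follows that $\mathcal E_i\le 2G$ and
$$\tfrac\mu2\|v-w_i\|^2\le\mathcal E_i(v)\le\langle g_i,v-w_i\rangle+\tfrac\beta2\|v-w_i\|^2 . \tag{2}$$
All our lower bounds use $\ell(v,z)=\frac12\|v-z\|^2$ with $\|z\|\le3$. This loss also meets the regularity conditions of Chen et al. with absolute constants. A client with data mean $\theta$ then has optimum $\Pi\theta$ and excess risk
$$\mathcal E_\theta(v)=\tfrac12\|v-\Pi\theta\|^2+\langle\Pi\theta-\theta,\,v-\Pi\theta\rangle . \tag{3}$$
Both terms are nonnegative on $\mathcal W$.

*Heterogeneity conditions.* We use the two conditions of Chen et al.

**Assumption B.** (a) $\frac1m\sum_i\|w_i-\bar w\|^2\le R^2$, or (b) $\max_i\|w_i-\bar w\|\le R$.

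**Definition 1 (Minimax risks).** $\mathsf A(\mathcal W)$ is the minimax value of $\mathbb E\,\mathrm{AER}$ under A and B(a). $\mathsf I(\mathcal W)$ is the minimax value of $\max_i\mathbb E\,\mathrm{IER}_i$ under A and B(b). Algorithms may know $\ell$, $\mathcal W$, $R$, $\mu$, $\beta$ and $G$.

*Conditions on the domain.* Our sharpest upper bounds hold on the following class.

**Definition 2 (Regular domain).** $\mathcal W$ is *regular* if there are $H\ge1$ and *slacks* $\phi_1,\dots,\phi_k:\mathcal W\to[0,\infty)$, with $\phi_j$ and $\nabla\phi_j$ both $H$-Lipschitz, such that the following hold.

1. *Lipschitz multipliers.* Whenever $\|g\|\le G$ and $w$ minimizes $\langle g,\cdot\rangle$ on $\mathcal W$, there is $a=a(w,g)\in[0,H]^k$ with $g=\sum_ja_j\nabla\phi_j(w)$ and $a_j\phi_j(w)=0$ for all $j$. Moreover, $\|a(w,g)-a(w',g')\|_\infty\le H(\|w-w'\|+\|g-g'\|)$.
2. *Error bound.* For $A\subseteq[k]$, let $h_A=\max_{j\in A}\phi_j$ and $\mathcal W_A=\{h_A=0\}$. Then $1\wedge\mathrm{dist}(c,\mathcal W_A)\le Hh_A(c)$ for all $c\in\mathcal W$.

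An empty maximum is $0$, and the distance to the empty set is $\infty$.

**Lemma 3 (Examples).** The unit ball is regular, with $(k,H)$ independent of $d$. Every full-dimensional polytope is regular. So is every domain $\{\phi\ge0\}$ with $\phi$ concave, $C^2$ and somewhere positive.

*Proof.* For the ball, take $\phi(w)=(1-\|w\|^2)/2$ and $a=\|g\|$.

For a polytope, take the affine slacks of the facets. Triangulate the fan of inner normal cones without adding rays (De Loera et al., 2010), and let $a$ be the coordinates of $g$ in a simplicial cone containing it. This map is continuous and piecewise linear, hence Lipschitz. It uses only normals of facets through $w$. The error bound is that of Hoffman (1952) when $\mathcal W_A\neq\emptyset$, and follows from compactness otherwise.

In the last case, let $\gamma>0$ be the minimum of $\|\nabla\phi\|$ on the boundary, and take $a=\|g\|/(\gamma\vee\|\nabla\phi(w)\|)$. Fix $w_0$ with $\phi(w_0)>0$ and write $c=(1-s)b+sw_0$ with $b$ on the boundary. Concavity gives $\|c-b\|\le2s\le2\phi(c)/\phi(w_0)$. ∎

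## 3 Main Results

### 3.1 Analyses of the Baseline Algorithms

We identify each algorithm with the exact minimizer of its objective. FedProx solves
$$\min_{c,v_1,\dots,v_m\in\mathcal W}\ \frac1m\sum_i\Big(L_i(v_i)+\frac\lambda2\|v_i-c\|^2\Big).$$
Local training is the case $\lambda=0$, and FedAvg is the case $\lambda=\infty$. The federated stability argument of Chen et al. does not need stationarity, and it gives the first bound below.

**Proposition 4 (Upper bounds on every domain).** Under A and B(a), FedProx with $\lambda<\infty$ satisfies
$$\mathbb E\,\mathrm{AER}\le\frac{2G^2}{\mu N}+\frac{2G^2}{(\mu+\lambda)n}+\frac{\lambda R^2}2 .$$
Moreover, $n\mathsf A(\mathcal W)\lesssim m^{-1}+\delta^{1/2}$ and $n\mathsf I(\mathcal W)\lesssim m^{-1/2}+\delta^{1/4}$.

*Proof.* See Appendix B.1. ∎

The trade-off in $\lambda$ is present on every domain.

**Theorem 5 (Limits of the baselines).** Let $\mathcal W$ have diameter at least $1$, and let $R\le n^{-1/2}$.

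1. For every $\lambda\in[0,\infty]$, the worst-case $\mathbb E\,\mathrm{AER}$ of FedProx under A and B(a) is
$$\gtrsim\frac1N+\frac1{(1+\lambda)n}+R^2\big(\lambda\wedge m\wedge R^{-2/3}\big). \tag{4}$$
The same holds for FedAvg followed by local full-batch projected gradient steps of predetermined sizes $\gamma_l\in[0,1]$, where $\lambda$ is defined by $\lambda/(1+\lambda)=\prod_l(1-\gamma_l)$.
2. If $m\le n$, then FedAvg and local training each have $\mathbb E\,\mathrm{IER}_1\ge1/(64n)$ on some instance with $w_1=\dots=w_m$.

*Proof.* See Appendix A.3. ∎

### 3.2 Lower Bounds

We now turn to arbitrary algorithms.

**Theorem 6 (Lower bounds on every domain).** If $\mathcal W$ has diameter at least $1$, then
$$\mathsf A(\mathcal W)\gtrsim\frac1N+\frac{\delta^{2/3}}n,\qquad \mathsf I(\mathcal W)\gtrsim\frac{\log m}N+\frac\delta n .$$

*Proof.* See Appendix A.2. ∎

The exponent arises as follows. Place a fraction $p$ of the clients at an endpoint of a diameter, with a gradient of size $a\asymp n^{-1/2}$. Place the others at distance $t$ along the diameter. A client cannot reliably tell which kind it is. Outputting the endpoint costs $t^2$ on average, and outputting the other point costs $pat$. Balancing these costs subject to $pt^2=R^2$ gives $t^3=aR^2$.

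Other domains are strictly harder.

**Theorem 7 (The hardest domains).**

1. On the $\ell_1$ unit ball with $d\ge4nm^2$, we have $n\mathsf A\gtrsim m^{-1}+\delta^{1/2}$ and $n\mathsf I\gtrsim m^{-1/2}+\delta^{1/2}$.
2. On the planar $\ell_p$ unit ball with $1<p<2$, we have $n\mathsf A\gtrsim_p m^{-1}+\delta^{1/2}$ whenever $m^{2p-2}\le n^{2-p}$.
3. For all $m$, $n$ and $R>0$, there is a polytope in dimension $O(\log m)$ on which $n\mathsf I\gtrsim\delta^{1/4}$.

Together with Proposition 4, this gives
$$\sup_{d,\mathcal W}n\mathsf A(\mathcal W)\asymp m^{-1}+\delta^{1/2},\qquad\sup_{d,\mathcal W}n\mathsf I(\mathcal W)\asymp m^{-1/2}+\delta^{1/4}.$$

*Proof.* See Appendix A.4. ∎

The polytope in part 3 has two parallel faces of diameter at most $R$, at distance of order $R^{1/2}n^{-1/4}$. Their vertices come from two random codes. All optima lie on one of the faces, but the data do not reveal which code is in use.

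### 3.3 Matching Upper Bounds on Regular Domains

Split each client's sample into three parts of size $\lfloor n/3\rfloor$. Let $\tilde w_i$ minimize the empirical risk of the first part over $\mathcal W$, let $\tilde g_i$ be the gradient of that risk at $\tilde w_i$, and put $\tilde a_i=a(\tilde w_i,\tilde g_i)$. Below, $K$ is a sufficiently large constant.

> **Algorithm 1 (Active-set FedAvg).** Put $\eta=\delta^{1/3}\vee m^{-1/2}$.
> 1. Give client $i$ the label $\{j:\tilde a_{ij}>K/\sqrt n\}$. Run FedAvg on the second parts of the clients with the most frequent label, and call the result $\tilde c$.
> 2. Give client $i$ the new label $A_i=\{j:\eta\,\tilde a_{ij}>\phi_j(\tilde c)\}$.
> 3. Run FedAvg on the third parts, separately within each label class. Each client outputs the model of its class.

On a ball, the output consists of at most two models.

For the individualized risk we move the FedAvg model onto a face. Given $c\in\mathcal W$, $t\ge0$ and $A\subseteq[k]$, let $B=\{j:\phi_j(c)\le t\}$. Define $\mathrm{snap}(c,t,A)$ to be a measurably chosen nearest point to $c$ in $\mathcal W_{A\cup B}$, or $c$ if that set is empty.

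> **Algorithm 2 (FedAvg with snapping).** Put $t=K(R+\sqrt{(\log m)/N})$ and $s=K\sqrt{(\log m)/n}$. Run FedAvg on all the data to obtain $\hat c$. Client $i$ outputs $\mathrm{snap}(\hat c,t,\{j:\tilde a_{ij}>s\})$.

**Theorem 8 (Minimax rates on regular domains).** If $\mathcal W$ is regular and has diameter at least $1$, then
$$\mathsf A(\mathcal W)\asymp\frac1N+\frac{R^{4/3}}{n^{1/3}}\wedge\frac1n,\qquad\mathsf I(\mathcal W)\asymp\frac{\log m}N+R^2\wedge\frac1n .$$
For $R\le n^{-1/2}$, these rates are attained by Algorithms 1 and 2 respectively. For larger $R$, they are attained by local training.

*Proof.* The lower bounds are Theorem 6. For the upper bounds, see Appendix B.2. ∎

### 3.4 Implications of the Main Results

*The alternative fails on every domain.* Take $m=n$ and $R=n^{-3/4}$. By (4), both baselines have worst-case AER $\gtrsim n^{-1}$, while $\mathsf A\lesssim n^{-5/4}$. On regular domains $\mathsf A\asymp n^{-4/3}$, whereas (1) would give $n^{-3/2}$. For the IER, the failure occurs even at $R=0$. When $m\le n$, both baselines lose a factor of order at least $\sqrt m$ on every domain, and at least $m/\log m$ on regular ones.

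*The FedProx bound is tight.* Let $n^{-3/2}\le R\le n^{-1/2}$. The inequality of arithmetic and geometric means shows that (4) is $\gtrsim1/N+R/\sqrt n$ for every $\lambda$. By Proposition 4, this is the exact rate of optimally tuned FedProx on every domain of diameter at least $1$. It is minimax optimal on the domains of Theorem 7(1)–(2). On regular domains it is off by $n^{1/3}$ when $R=n^{-3/2}$ and $m\ge n^{4/3}$.

*A small departure from stationarity suffices.* In the instances behind the $\delta^{2/3}$ term, at most a fraction $\delta^{1/3}$ of the clients have $g_i\neq0$, and for those $\|g_i\|=1/(2\sqrt n)$.

### 3.5 The Average Risk on an Arbitrary Fixed Domain

For a bounded random vector $\Theta$, put
$$\Gamma(\Theta)=\min_{v\in\mathcal W}\mathbb E\,\mathcal E_\Theta(v),\qquad V(\Theta)=\mathbb E\|\Pi\Theta-\mathbb E\Pi\Theta\|^2 .$$
The minimum is attained at $\Pi\mathbb E\Theta$. So $\Gamma(\Theta)$ is the AER of noiseless FedAvg on a population of clients with data means $\Theta$.

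**Definition 9 (Pooling modulus).** $J(R,r)$ is the supremum of $\Gamma(\Theta)$ over all $\Theta$ with $\|\Theta\|\le2$, support of diameter at most $r$, and $V(\Theta)\le R^2$.

**Theorem 10 (Minimax AER on a fixed domain).** If $\mathcal W$ has diameter at least $1$ and $0<R\le n^{-1/2}$, then
$$J(R,n^{-1/2})+\frac1N\ \lesssim_d\ \mathsf A(\mathcal W)\ \lesssim\ \Big(J(R,n^{-1/2})+\frac dN\Big)\log N .$$

*Proof.* See Appendix C. ∎

In words, the unavoidable cost of heterogeneity is the bias of FedAvg among clients that $n$ samples cannot tell apart.

## 4 Discussion

The alternative between FedAvg and local training depends on the optima being stationary. Without that, the minimax rate depends on the domain, and we have determined both ends of its range. Several questions remain.

- *Individualized risk on a fixed domain.* We know it exactly on regular domains and in the worst case. We have no analogue of Theorem 10.
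- *The gap in Theorem 10.* We do not know whether the factor $\log N$ or the dependence on $d$ is needed.
- *Unknown heterogeneity and unequal samples.* Our algorithms use $R$, and we have assumed equal sample sizes.

## Appendix A. Proofs of Lower Bounds

### A.1 Preliminaries

By convexity it suffices to treat deterministic algorithms. For laws on a finite set, let $X(P,Q)=\sum P^2/Q$, which is multiplicative over products. Let $P_\theta$ be the law of $n$ i.i.d. signs with mean $\theta$. For $|\theta'|\le1/2$,
$$X(P_\theta,P_{\theta'})=\Big(1+\frac{(\theta-\theta')^2}{1-\theta'^2}\Big)^n\le e^{2n(\theta-\theta')^2}. \tag{5}$$
For $M>0$ we have $P^2/(P\wedge MQ)\le P+P^2/(MQ)$. The Cauchy–Schwarz inequality then gives
$$\sum P\wedge MQ\ge\frac1{1+X(P,Q)/M}. \tag{6}$$
Let $x\ge0$ be a statistic and let $b,t>0$. Since $\frac12(x-t)^2+tx\ge t^2/2$, applying (6) with $M=b/t$ gives
$$\tfrac12\mathbb E_P(x-t)^2+b\,\mathbb E_Qx\ge\frac{t^2}{2(1+tX(P,Q)/b)}. \tag{7}$$

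*Line instances.* Let $o$ and $o+De$ be the endpoints of a diameter of $\mathcal W$, with $\|e\|=1$ and $D\ge1$. Every $v\in\mathcal W$ has coordinate $x=\langle v-o,e\rangle\in[0,D]$. Suppose a client observes $z=o+\zeta e$, where $|\zeta|\le2$ and $\mathbb E\zeta=\theta\le1$. Its optimum is $o+\theta_+e$, and by (3) its excess risk at $v$ is at least
$$\tfrac12(x-\theta_+)^2+\theta_-x. \tag{8}$$
We write $x_i$ for the coordinate of $\hat v_i$.

### A.2 Proof of Theorem 6

We use line instances in which $\zeta$ is a sign with mean $\theta_i$. Put $a=1/(2\sqrt n)$.

*The terms $1/N$ and $\delta/n$.* By (6), $\frac12\mathbb E_P(x-t)^2+\frac12\mathbb E_Qx^2\ge t^2/(4+4X(P,Q))$. For $1/N$, compare $\theta_i\equiv t=1/(2\sqrt N)$ with $\theta_i\equiv0$. For $\delta/n$, compare $\theta_1=t=\frac12\sqrt{\delta/n}$ with $\theta_1=0$, keeping the other means at $0$. In both cases B(b) holds and $X\le e^{1/2}$.

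*The term $\delta^{2/3}/n$.* Let $q=\lfloor m\delta^{1/3}/2\rfloor$. If $q=0$, the term is at most $2/N$. So assume $q\ge1$, and put $t=qa/m\asymp\delta^{1/3}/\sqrt n$. For $T\subseteq[m]$, instance $T$ has $\theta_i=-a$ on $T$ and $\theta_i=t$ elsewhere. If $|T|\le q$, it satisfies B(a), because $(q/m)t^2\le\delta/(32n)$.

Let $T$ be a uniform subset of size $q-1$, and let $i$ be uniform outside $T$. Then $T\cup\{i\}$ is a uniform subset of size $q$, and $i$ is uniform in it. If an algorithm has worst-case expected AER $\mathsf r$, then (8) and $q\le m/2$ give
$$2\mathsf r\ge\mathbb E\big[\tfrac12\mathbb E_T(x_i-t)^2\big],\qquad\mathsf r\ge\frac qm\,\mathbb E\big[a\,\mathbb E_{T\cup\{i\}}x_i\big]=\mathbb E\big[t\,\mathbb E_{T\cup\{i\}}x_i\big].$$
The two instances differ only at client $i$, so $X\le e^{2n(a+t)^2}\le e^2$. Adding the inequalities and using (7) with $b=t$ gives $3\mathsf r\ge t^2/(2+2e^2)$.

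*The term $(\log m)/N$.* Put $t=\frac14\sqrt{(\log m)/N}\le a$. Under $P$, let every $\theta_i=t$. Under $Q$, let $\theta_1=-a$ and let all other means be $0$. Within each instance all optima coincide. By (5), $X\le e^2m^{1/8}$, so $tX/a\le\frac{e^2}2m^{-3/8}\sqrt{\log m}$ is bounded. By (8) and (7) with $b=a$, the two risks of client 1 sum to $\gtrsim t^2$. ∎

### A.3 Proof of Theorem 5

We use line instances with $\zeta\le1$. Let $y_i$ be client $i$'s sample mean of $\zeta$. Orthogonal projection onto the diameter maps $\mathcal W$ into itself and increases no term of the FedProx objective. The output therefore lies on the diameter, and
$$x_i=\Big(\frac{y_i+\lambda c}{1+\lambda}\Big)_+ ,$$
where $c\ge0$ is the coordinate of the global model. By induction on the steps, fine tuning obeys the same formula, with $c$ the coordinate of the FedAvg model.

Let $\bar\epsilon$ be a mean of $M$ fair signs. Hölder's inequality gives $\mathbb E|\bar\epsilon|\ge(\mathbb E\bar\epsilon^2)^{3/2}(\mathbb E\bar\epsilon^4)^{-1/2}\ge(3M)^{-1/2}$. Hence
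$$\mathbb E\Big(\bar\epsilon-\frac1{8\sqrt M}\Big)_+\ge\frac1{8\sqrt M}. \tag{9}$$

*First instance.* For every client, let $\zeta$ be a fair sign minus $1/(8\sqrt n)$. All optima equal $o$. Since $x_i\ge(y_i)_+/(1+\lambda)$, (8) and (9) give $\mathbb E\,\mathrm{IER}_i\ge1/(64(1+\lambda)n)$. This proves the second term of (4), and part 2 for local training.

*Second instance.* Let $\Lambda=\lambda\wedge m\wedge R^{-2/3}$. Theorem 6 supplies the first term of (4), and also the third when $\Lambda<4$. For $\Lambda\ge4$, put
$$p=\frac{\lceil m/\Lambda\rceil}m\in\Big[\frac1\Lambda,\frac2\Lambda\Big],\qquad t=R\sqrt{\Lambda/2},\qquad b=\frac t{2p}-t .$$
Then $t\le1$ and $0\le b\le\Lambda t/2\le1$. Give $pm$ clients the constant data $\zeta=-b$, and give the others $\zeta=t$. B(a) holds because $pt^2\le R^2$.

The mean of the $y_i$ is $t/2$. The unconstrained solution has $c=t/2$, and it is feasible because $b\le\lambda t/2$. FedAvg also gives $c=t/2$. Each client with $\zeta=t$ thus has $t-x_i=\frac\lambda{1+\lambda}\cdot\frac t2\ge t/4$. These clients are at least half of all clients, so $\mathrm{AER}\ge\Lambda R^2/128$.

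*Third instance.* Let client 1 observe a fair sign minus $b=\frac18\sqrt{m/n}$, and let the others observe fair signs. All optima equal $o$, and FedAvg outputs $(\bar\epsilon-1/(8\sqrt N))_+$. By (8) and (9), $\mathbb E\,\mathrm{IER}_1\ge b/(8\sqrt N)=1/(64n)$. ∎

### A.4 Proof of Theorem 7

**Lemma 11 (Two confusable means).** Suppose $\theta^+$ and $\theta^-$ are at distance at most $n^{-1/2}$, their midpoint has norm at most $2$, and $\mathcal E_{\theta^+}+\mathcal E_{\theta^-}\ge\gamma$ on $\mathcal W$. Let $\Delta=\|\Pi\theta^+-\Pi\theta^-\|$. If $\Delta\le R$, then $\mathsf A\wedge\mathsf I\gtrsim\gamma$. If $\Delta\le N^{-1/2}$, then $\mathsf I\gtrsim\gamma$ for every $R\ge0$.

*Proof.* Two means at distance $2b\le1$ can be realized as their midpoint plus $\zeta$ times a unit vector, where $\zeta$ is a sign with mean $\pm b$. By (5), the two sample laws have $X\le e^{8nb^2}$.

For the first claim, give the clients independent uniform means in $\{\theta^+,\theta^-\}$. B(b) holds. Conditionally on the other clients, (6) shows that each client has Bayes risk at least $\gamma/(2+2e^2)$.

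For the second claim, let hypothesis $\pm$ give client 1 the mean $\theta^\pm$ and every other client the mean $\Pi\theta^\pm$. Under each hypothesis all optima coincide. Here $X\le e^4$, and (6) applies again. ∎

Suppose that $\|u\|=1$ and $\tau\le a$, and that $\mathcal W$ contains $\pm\tau u$ and lies in the slab $|\langle v,u\rangle|\le\tau$. Then $\Pi(\pm au)=\pm\tau u$, and
$$\mathcal E_{au}(v)+\mathcal E_{-au}(v)=\|v\|^2+a^2-(a-\tau)^2\ge a\tau. \tag{10}$$
In parts 1 and 2, put $a=1/(2\sqrt n)$. Since Theorem 6 gives the term $1/N$, we may assume $\delta\ge m^{-2}$ when proving the terms $\delta^{1/2}$.

*Part 1.* Let $u$ have $q$ coordinates equal to $q^{-1/2}$ and the rest zero. Then (10) holds with $\tau=q^{-1/2}$ for $4n\le q\le d$. Apply Lemma 11 with $q=\lceil4n/\delta\rceil$, and then with $q=4N$.

*Part 2.* Put $\tau=\frac14\sqrt{\delta/n}$, $y=(1-\tau^p)^{1/p}$ and $b=a\tau^{1-p}/2$. The condition on $m$ gives $\tau^{p-1}\ge\frac14(m\sqrt n)^{1-p}\ge a/2$, so $b\le1$. Let
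$$\theta^\pm=(\pm\tau,y)+b(\pm\tau^{p-1},y^{p-1}).$$
The second summand is an outer normal at the first, so $\Pi\theta^\pm=(\pm\tau,y)$. Also $\|\theta^+-\theta^-\|=2\tau+a\le2a$. At $v=(v_1,v_2)$, the two linear terms in (3) sum to
$$2b(1-y^{p-1}v_2)\ge2b(1-y^{p-1})\ge2b(1-1/p)\tau^p=(1-1/p)a\tau .$$
Lemma 11 gives the claim.

*Part 3.* Put $a=1/(5\sqrt n)$, $\varrho=\frac1{10}\sqrt{\delta/n}\le a/2$ and $\tau=\sqrt{a\varrho/8}\le a$. Then $a\tau=\delta^{1/4}/(100n)$.

*Step 1: the codes.* For $u\in\{\pm q^{-1/2}\}^q$, let $Q_u$ be the law of $n$ i.i.d. vectors in $\{\pm q^{-1/2}\}^q$ with independent coordinates and mean $au$. Let $Q_0$ be the uniform law. Then $X(Q_u,Q_0)=(1+a^2)^{nq}\le e^{q/25}$.

Draw two lists $\mathcal C_+$ and $\mathcal C_-$, each of $M=\lceil e^{q/20}\rceil$ independent uniform points $u$. Let $\bar Q_\pm$ be the average of $Q_u$ over $\mathcal C_\pm$. In the Hilbert norm $\|f\|^2=\sum f^2/Q_0$, the difference $\bar Q_+-\bar Q_-$ is a mean of $M$ independent centered terms, each with second moment at most $2e^{q/25}$. This norm dominates the $\ell_1$ norm, so
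$$\mathbb E\,\mathrm{TV}(\bar Q_+,\bar Q_-)\le e^{-q/200}.$$
By Hoeffding's inequality, the probability that some $u\in\mathcal C_+$ and $u'\in\mathcal C_-$ have $\langle u,u'\rangle>1/2$ is at most $M^2e^{-q/8}\le4e^{-q/40}$. For $q=\lceil C\log m\rceil$ with $C$ large, we can therefore fix lists with no such pair and with $\mathrm{TV}(\bar Q_+,\bar Q_-)\le1/(6m)$.

*Step 2: the domain.* Let
$$\mathcal W=\mathrm{conv}\big\{(\sigma\tau,\varrho u):\ \sigma\in\{+,-\},\ u\in\mathcal C_\sigma\cup\{0\}\big\}\subset\mathbb R\times\mathbb R^q .$$
For $u\in\mathcal C_\sigma$, we claim that $\theta=(0,au)$ projects to $w=(\sigma\tau,\varrho u)$. For any generator $w'=(\sigma'\tau,\varrho u')$,
$$\langle\theta-w,w'-w\rangle=2\tau^2\,\mathbf 1\{\sigma'\neq\sigma\}-(a-\varrho)\varrho\,(1-\langle u,u'\rangle).$$
This is nonpositive if $\sigma'=\sigma$. Otherwise it is at most $2\tau^2-a\varrho/4=0$. The claim follows.

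*Step 3: the hypotheses.* Under hypothesis $\sigma$, client 1 observes $(\zeta,0)$, where $\zeta$ is a sign with mean $\sigma a$. Every other client independently draws $u$ uniformly from $\mathcal C_\sigma$. Its samples have first coordinate $0$, and their remaining coordinates have joint law $Q_u$. All optima lie within $\varrho\le R/2$ of $(\sigma\tau,0)$, so B(b) holds for every draw.

By (5) and (6), the two laws of client 1 are at total variation distance at most $2/3$. The other clients add at most $1/6$ in total. By (10), the Bayes risk of client 1 is at least $a\tau/12$. ∎

## Appendix B. Proofs of Upper Bounds

We use three standard facts.

**(F1)** Let $w$ and $\hat w$ minimize differentiable functions $\Psi$ and $\hat\Psi$ on $\mathcal W$, where $\hat\Psi$ is $\mu$-strongly convex. Then $\|\hat w-w\|\le\|\nabla\hat\Psi(w)-\nabla\Psi(w)\|/\mu$. This follows by adding the two optimality conditions.

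**(F2)** Let $z_1,\dots,z_M$ be independent, and let $\bar F=\frac1M\sum_l\mathbb E\ell(\cdot,z_l)$. For fixed $c$ and $\lambda\ge0$, let $\hat v$ minimize $\frac1M\sum_l\ell(\cdot,z_l)+\frac\lambda2\|\cdot-c\|^2$ on $\mathcal W$. Then, for all $v\in\mathcal W$,
$$\mathbb E\bar F(\hat v)\le\bar F(v)+\frac\lambda2\|v-c\|^2+\frac{2G^2}{(\mu+\lambda)M}.$$
Indeed, by (F1), replacing one sample moves $\hat v$ by at most $2G/((\mu+\lambda)M)$. Exchanging each sample with an independent copy then bounds the expected generalization gap (Bousquet and Elisseeff, 2002).

**(F3)** If $\xi$ is a mean of $M$ independent centered vectors of norm at most $2G$, then $\mathbb P(\|\xi\|>x)\le2e^{-Mx^2/(8G^2)}$ (Pinelis, 1994).

By (F2), local training has $\mathbb E\,\mathrm{IER}_i\lesssim1/n$. When bounding $\mathsf A$ and $\mathsf I$, we may therefore assume $R\le n^{-1/2}$, so that $\delta=nR^2$.

### B.1 Proof of Proposition 4

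Minimizing over $c$ turns the penalty into $\frac\lambda{2m}\sum_l\|v_l-\bar v\|^2$. Replace one sample of client $i$. Let $u_l$ be the resulting change in $\hat v_l$, and let $\bar u$ be the mean change. Adding the two optimality conditions gives
$$Q:=\mu\|\bar u\|^2+\frac{\mu+\lambda}m\sum_l\|u_l-\bar u\|^2\le\frac{2G}N\|u_i\|.$$
By Cauchy–Schwarz, $\|u_i\|^2\le(\frac1\mu+\frac m{\mu+\lambda})Q$. Hence
$$G\|u_i\|\le\frac{2G^2}{\mu N}+\frac{2G^2}{(\mu+\lambda)n}.$$
As in (F2), the right side bounds $\mathbb E[F_i(\hat v_i)-L_i(\hat v_i)]$. Comparing objective values with $(w_1,\dots,w_m)$ gives $\frac1m\sum_iL_i(\hat v_i)\le\frac1m\sum_iL_i(w_i)+\lambda R^2/2$. This proves the first claim, and $\lambda=m\wedge\delta^{-1/2}$ gives the bound on $\mathsf A$.

For $\mathsf I$, put $\epsilon=m^{-1}+\delta^{1/2}$. Run FedProx with this $\lambda$ on half of each sample, and let $\hat c$ be the mean of its outputs. By (2), Jensen's inequality and B(b), $\mathbb E\|\hat c-w_i\|^2\lesssim\epsilon/n$. Each client now applies (F2) to its other half, with center $\hat c$ and penalty $\epsilon^{-1/2}$. Its risk is $\lesssim\sqrt\epsilon/n$. ∎

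### B.2 Proof of Theorem 8

Write $a_i=a(w_i,g_i)$ for the true multipliers.

**Lemma 12 (Cost of snapping).** Let $v=\mathrm{snap}(c,t,A)$. Put $\rho=\|c-w_i\|$, $u=t+\rho+h_A(c)$ and $\alpha=\max_{j\notin A}a_{ij}$. Then
$$\mathcal E_i(v)\lesssim u^2+u\,\alpha\,\mathbf 1\{H\rho>t\}.$$

*Proof.* If $Hu\ge1$, use $\mathcal E_i\le2G$. Otherwise, the error bound shows that $\mathcal W_{A\cup B}\neq\emptyset$ and $\|v-w_i\|\le Hu$. By (2), the smoothness of the slacks and $a_{ij}\phi_j(w_i)=0$,
$$\mathcal E_i(v)\le\sum_ja_{ij}\phi_j(v)+O(u^2).$$
The $j$th term vanishes unless $j\notin A\cup B$ and $\phi_j(w_i)=0$. In that case $t<\phi_j(c)\le H\rho$ and $\phi_j(v)\le H^2u$. ∎

Let $\xi_i$ be the gradient at $w_i$ of the first-part empirical risk, minus $g_i$. By (F1) and smoothness,
$$\|\tilde w_i-w_i\|+\|\tilde g_i-g_i\|\lesssim\|\xi_i\|. \tag{11}$$
Define
$$e_i=\max_j\big(|\tilde a_{ij}-a_{ij}|\vee|\phi_j(\tilde w_i)-\phi_j(w_i)|\big)\lesssim\|\xi_i\|.$$
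The $e_i$ are independent, and $\mathbb Ee_i^2\le C_0^2/n$ for a constant $C_0$. For every $s\ge0$,
$$\tilde a_{ij}>s\quad\Longrightarrow\quad\phi_j(w_i)\le e_i\mathbf 1\{e_i>s\}. \tag{12}$$
Indeed, $\tilde a_{ij}>0$ forces $\phi_j(\tilde w_i)=0$. If $\phi_j(w_i)>0$, then $a_{ij}=0$ and so $e_i>s$.

**Average risk.** Put $t=\eta/\sqrt n$ and $\rho_i=\|w_i-\bar w\|$. Our goal is $\mathbb E\,\mathrm{AER}\lesssim t^2$. Note that $\eta\le1$, $R^2/\eta\le t^2$ and $1/N\le t^2$.

Let $v_A=\mathrm{snap}(\bar w,t,A)$. Suppose that $A$ is random and that, on an event $\Omega$,
$$h_A(\bar w)\vee\eta\max_{j\notin A}a_{ij}\le U,\qquad\text{where }\ \mathbb EU^2\lesssim t^2+\rho_i^2. \tag{13}$$
Since $\rho_i$ is deterministic, Lemma 12 gives
$$\mathbb E[\mathbf 1_\Omega\,\mathcal E_i(v_A)]\lesssim(t^2+\rho_i^2)\big(1+\eta^{-1}\mathbf 1\{H\rho_i>t\}\big)\lesssim t^2+\rho_i^2/\eta. \tag{14}$$
The average of the right side over $i$ is at most $2t^2$. We apply this twice.

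*Step 1: the pilot model.* Let $A$ be the most frequent initial label and $T$ the set of its clients, so that $|T|\ge2^{-k}m$. Let $\bar e$ be the mean of the $e_i$. By Markov's inequality, fewer than $2^{-k-1}m$ clients have $\rho_i>2^{k+1}R$, and fewer than $2^{-k-1}m$ have $e_i>2^{k+1}\bar e$. Choose $l\in T$ with neither property.

Take $K\ge2^{k+2}C_0$. If $e_l>K/\sqrt n$, then $2^{k+1}\mathbb E\bar e\le e_l/2$, and hence $e_l\le2^{k+2}|\bar e-\mathbb E\bar e|$. Applying (12) to client $l$ therefore gives
$$h_A(\bar w)\lesssim R+|\bar e-\mathbb E\bar e| .$$
The right side has second moment $\lesssim R^2+1/N\lesssim t^2$. For $i\in T$ and $j\notin A$, we also have $\eta a_{ij}\le Kt+\eta e_i$. So (13) holds on $\Omega=\{i\in T\}$.

Condition on the first parts and apply (F2) with $\lambda=0$ and comparator $v_A$. Together with (14), this gives
$$\mathbb E\,\frac1m\sum_{i\in T}\mathcal E_i(\tilde c)\lesssim t^2+\frac1N\lesssim t^2.$$
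Put $\Delta=\|\tilde c-\bar w\|$. We have $2^{-k}\Delta^2\le\frac2m\sum_{i\in T}(\|\tilde c-w_i\|^2+\rho_i^2)$, so (2) yields $\mathbb E\Delta^2\lesssim t^2$.

*Step 2: the final labels.* Fix $i$ and $j$. There are three cases to check.

- If $j\in A_i$ and $a_{ij}>0$, then $\phi_j(w_i)=0$, so $\phi_j(\bar w)\le H\rho_i$.
- If $j\in A_i$ and $a_{ij}=0$, then $\phi_j(\tilde c)<\eta e_i$, so $\phi_j(\bar w)\le\eta e_i+H\Delta$.
- If $j\notin A_i$ and $a_{ij}>0$, then $\eta a_{ij}\le\eta e_i+\phi_j(\tilde c)\le\eta e_i+H(\rho_i+\Delta)$.

Thus (13) holds everywhere for $A=A_i$, with $U=\eta e_i+H(\rho_i+\Delta)$. Condition on the first two parts and apply (F2) in each of the at most $2^k$ classes, with comparator $v_A$ in class $A$. By (14),
$$\mathbb E\,\mathrm{AER}\le\frac1m\sum_i\mathbb E\,\mathcal E_i(v_{A_i})+O(2^k/N)\lesssim t^2 .$$

**Individualized risk.** Under B(b), Lemma 12 shows that the single point $\mathrm{snap}(\bar w,HR,\emptyset)$ has excess risk $\lesssim R^2$ for every client. By (2), the minimizer $w^\circ$ of $\sum_iF_i$ on $\mathcal W$ therefore satisfies $\|w^\circ-\bar w\|\lesssim R$. By (F1),
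$$\rho:=\|\hat c-w_i\|\lesssim R+\|\xi\|,$$
where $\xi$ is the centered pooled gradient at $w^\circ$.

Let $t$ and $s$ be as in Algorithm 2, and put $b=e_i\mathbf 1\{e_i>s\}$. For large $K$, (F3) gives
$$\mathbb P(H\rho>t)\lesssim\frac1m,\qquad\mathbb Eb^2\le(\mathbb Ee_i^4)^{1/2}\,\mathbb P(e_i>s)^{1/2}\lesssim\frac1N .$$
Apply Lemma 12 to the output. By (12) we have $u\lesssim t+\rho+b$, and also $\alpha\le s+e_i\le2s+b$. Using $u\alpha\le u^2+\alpha^2$,
$$\mathbb E\,\mathrm{IER}_i\lesssim t^2+\mathbb E\rho^2+\mathbb Eb^2+s^2\,\mathbb P(H\rho>t)\lesssim R^2+\frac{\log m}N. \qquad∎$$

## Appendix C. Proof of Theorem 10

By (3),
$$\mathcal E_\theta(\Pi\theta')+\mathcal E_{\theta'}(\Pi\theta)=\langle\theta-\theta',\Pi\theta-\Pi\theta'\rangle\le\|\theta-\theta'\|^2.$$
Suppose the support of $\Theta$ has diameter at most $s$, and let $\Theta_I$ be $\Theta$ conditioned on an event $I$. Taking $v=\Pi\mathbb E\Theta_I$ gives
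$$\Gamma(\Theta)\le\mathbb P(I)\,\Gamma(\Theta_I)+\mathbb P(I^c)\,s^2, \tag{15}$$
where the first term is read as $0$ if $\mathbb P(I)=0$.

**Lemma 13 (Scaling of the modulus).**

1. If $\|\Theta\|\le2$ and its support has diameter at most $r$, then $\Gamma(\Theta)\le J(R,r)(1+2V(\Theta)/R^2)$.
2. For $L\ge1$, $J(R,Lr)\le6LJ(R,r)+16L^2R^2$.

*Proof.* For part 1, choose $\theta_0$ in the support with $\mathbb E\|\Pi\Theta-\Pi\theta_0\|^2\le2V(\Theta)$. Mix the law of $\Theta$, with weight $\epsilon=(1+2V(\Theta)/R^2)^{-1}$, and the point mass at $\theta_0$. The mixture has $V\le R^2$ and $\Gamma\ge\epsilon\Gamma(\Theta)$.

For part 2, let $\Theta$ be admissible for $J(R,Lr)$, and let $I=\{\|\Pi\Theta-\mathbb E\Pi\Theta\|\le r/4\}$. Then $\mathbb P(I^c)\le16R^2/r^2$. Put
$$\Theta'=\Pi\Theta_I+\frac{\Theta_I-\Pi\Theta_I}{2L}.$$
We have $\Pi\Theta'=\Pi\Theta_I$, $\|\Theta'\|\le 2$ and $\mathbb P(I)V(\Theta')\le R^2$. Since $\mathrm{Id}-\Pi$ is nonexpansive, the support of $\Theta'$ has diameter at most $r$. By (3), $\Gamma(\Theta_I)\le2L\Gamma(\Theta')$. Now combine part 1 with (15). ∎

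From here on, $r=n^{-1/2}$.

**Lower bound.** By Lemma 13 and the bound $\mathsf A\gtrsim R^2+1/N$ from Theorem 6, it suffices to show $\Gamma(\Theta)\lesssim_d\mathsf A+1/N$ for every $\Theta$ admissible for $J(R/2,r/(2\sqrt d))$.

Let $\rho(\theta)=\|\Pi\theta-\mathbb E\Pi\Theta\|$ and $I=\{\rho(\Theta)^2\le mR^2/2\}$. Then $\mathbb P(I^c)\le1/(2m)$, so (15) gives $\Gamma(\Theta)\le\Gamma(\Theta_I)+1/N$. Also $\mathbb E\rho(\Theta_I)^2\le R^2/4$.

Draw the clients' means $\theta_i$ independently from the law of $\Theta_I$. The event $\sum_{l\neq i}\rho(\theta_l)^2\le mR^2/2$ has probability at least $1/2$, is independent of client $i$, and implies B(a). Hence $\mathsf A$ is at least half the Bayes risk of a single client with prior $\Theta_I$.

Fix $\theta_0$ in the support. Realize the mean $\theta$ by $z=\theta_0+\zeta/\sqrt d$, where $\zeta\in\{\pm1\}^d$ has independent coordinates and mean $b=\sqrt d(\theta-\theta_0)$. Note that $\|b\|\le1/(2\sqrt n)$. Let $S$ be the sum of the $n$ vectors $\zeta$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the likelihood ratio against $b=0$ is at least $\exp(\langle b,S\rangle-n\|b\|^2)$. This is at least $e^{-\sqrt d}$ on the event $\|S\|^2\le2nd$, which has probability at least $1/2$ under $b=0$. The Bayes risk is therefore at least $\frac12e^{-\sqrt d}\,\Gamma(\Theta_I)$.

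**Upper bound.** If $R<1/N$, use Proposition 4. Otherwise, put $\beta'=\beta\vee G$ and
$$\theta_i=w_i-g_i/\beta',\qquad y_i=\tilde w_i-\tilde g_i/\beta'.$$
Then $\Pi\theta_i=w_i$ and $\|\theta_i\|,\|y_i\|\le2$. By (2) and (3), $\mathcal E_i\le\beta'\mathcal E_{\theta_i}$. Let $s=K\sqrt{(\log N)/n}$ and
$$U_i=\{\theta:\|\theta\|\le2,\ \|\theta-y_i\|\le s/2\}.$$
Inequality (11) does not use regularity. Together with (F3), it gives $\mathbb P(\theta_i\notin U_i)\le1/N$ for large $K$.

Fix $c\in\mathcal W$ and set
$$f(v,\theta)=\mathcal E_\theta(v)-J(R,s)\big(1+2\|\Pi\theta-c\|^2/R^2\big).$$
By Lemma 13(1), $\min_v\mathbb Ef(v,\Theta)\le0$ for every law on the compact set $U_i$. The function $f$ is continuous, and strongly convex in $v$. By the minimax theorem (Sion, 1958), the minimizer $v_i(c)$ of $\max_{\theta\in U_i}f(\cdot,\theta)$ satisfies $f(v_i(c),\theta)\le0$ for all $\theta\in U_i$.

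Let $\mathcal N$ be an $R$-net of $\mathcal W$ of size at most $(3N)^d$, and write $E(c)=\frac1m\sum_i\mathcal E_i(v_i(c))$. A point $c^*\in\mathcal N$ within $R$ of $\bar w$ has $\frac1m\sum_i\|w_i-c^*\|^2\le2R^2$. Hence
$$\mathbb EE(c^*)\le5\beta'J(R,s)+2G/N.$$

The algorithm outputs $v_i(\hat c)$, where $\hat c\in\mathcal N$ minimizes the total loss on the second parts. Condition on the first parts. By (2), each $Y=\ell(v_i(c),z)-\ell(w_i,z)$ satisfies $|Y|\le2G$ and $\mathbb EY^2\le(2G^2/\mu)\mathbb EY$. So $\mathbb Ee^{-\gamma Y}\le e^{-\gamma\mathbb EY/2}$ for $\gamma=\mu/(4G^2)$. Let $\hat E(c)$ be the mean of these variables over all second-part samples. Multiplying the bounds, summing over $\mathcal N$ and using Jensen's inequality gives
$$\mathbb E\max_{c\in\mathcal N}\big(\tfrac12E(c)-\hat E(c)\big)\lesssim\frac{d\log N}N .$$
Since $\hat E(\hat c)\le\hat E(c^*)$, it follows that $\mathbb EE(\hat c)\lesssim J(R,s)+(d\log N)/N$.

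Finally, the uniform law on two points of $\mathcal W$ at distance $R$ shows that $J(R,r)\ge R^2/8$. Lemma 13(2) then gives $J(R,s)\lesssim J(R,r)\log N$. ∎
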